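# Block $\omega$-circulant preconditioners with inexact shifted solves: a $\log\log$ law for the outliers

Claude

*Autonomous unpublished manuscript*

**Abstract.** The block $\omega$-circulant preconditioner of Fung and Hon for parabolic optimal control leaves $O(m)$ outliers, where $m$ is the number of spatial unknowns, however large the number $n$ of time steps. This count assumes exact shifted spatial solves. We determine what it becomes for linear inner solvers that contract the error by a fixed factor $\delta\in(0,1)$. Fix the $\theta$-method ($\frac12\le\theta\le1$), the unimodular parameter $\omega$, the regularization parameter and the spatial grid. As $n\to\infty$, the largest possible number of eigenvalues at distance more than $R>\delta$ from $1$ is
$$(2+o(1))\,m\,\frac{\log\log n}{\log(R/\delta)}.$$
For a suitable inner solver and right-hand side, GMRES stagnates completely for $(\frac12-o(1))\,m\log\log n/\log(1/\delta)$ steps, although the singular values stay clustered. In an energy norm, this is optimal up to a factor of four.

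The $O(m)$ count is restored if the inner solver is holomorphic in the shift and contracts on a sector wider than the right half-plane. If $\delta$ is also small enough, the GMRES convergence factor is uniform in both meshes and in bounded regularization parameters, with a prefactor that grows with $n$. Under the standard approximation property, this covers one multigrid V-cycle with sufficiently many Richardson smoothing steps.

**Keywords:** $\omega$-circulant matrices, inexact preconditioning, outliers, GMRES, multigrid, parallel-in-time

**AMS Subject Classification:** 65F08, 65F10, 65M22, 65M55, 15B05

## 1 Introduction

Diagonalization in time turns a parabolic optimal control problem into many independent shifted elliptic problems. Preconditioners of this kind are usually analyzed with exact elliptic solves and then run with approximate ones. In this work, we ask how much of the analysis survives.

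The model problem is
$$\min_{y,u}\ \tfrac12\|y-y_d\|^2_{L^2(\Omega\times(0,T))}+\tfrac\gamma2\|u\|^2_{L^2(\Omega\times(0,T))}\quad\text{subject to}\quad y_t-\nabla\cdot(a(x)\nabla y)=f_0+u,$$
with given initial and boundary data. It is discretized by the $\theta$-method, $\frac12\le\theta\le1$, with step $\tau=T/n$, mass matrix $M_m$ and stiffness matrix $K_m$. Put
$$\alpha=\tau/\sqrt\gamma,\qquad K=\tau M_m^{-1/2}K_mM_m^{-1/2}\succeq0,\qquad f_2(w)=\theta+(1-\theta)w,\qquad f(w)=\frac{1-w}{f_2(w)}.$$
Let $Z$ be the $n\times n$ lower shift and $Z_\omega=Z+\omega\mathbf e_1\mathbf e_n^\top$, where $|\omega|=1$. Set $B=f(Z)$ and $S=f(Z_\omega)$. The all-at-once matrix and the GMRES preconditioner of Fung and Hon [6] are
$$\widehat{\mathcal A}=G_0\otimes I_m+I_{2n}\otimes K,\qquad \mathcal P_S=G\otimes I_m+I_{2n}\otimes K,$$
where
$$G_0=\begin{bmatrix}B&-\alpha I\\ \alpha I&B^\top\end{bmatrix},\qquad G=\begin{bmatrix}S&-\alpha I\\ \alpha I&S^*\end{bmatrix}.$$
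As in [6], we consider only those $n$ for which $f_2(Z_\omega)$ is nonsingular. Proposition 3.1 of [6] states that $\mathcal P_S^{-1}\widehat{\mathcal A}-I$ has rank at most $4m$. Hence the numbers of outlying eigenvalues, outlying singular values and GMRES steps are bounded independently of $n$.

The matrix $G$ is normal. We call its eigenvalues the *shifts* and denote its spectral projections by $\Pi_z$. For a function $\Phi$ with values in $\mathbb C^{m\times m}$, write $\Phi(G)=\sum_z\Pi_z\otimes\Phi(z)$. Thus $\mathcal P_S^{-1}$ corresponds to $(zI+K)^{-1}$. The modified MINRES preconditioner of [6] is
$$\mathcal P_{MS}=H(G),\qquad H(z)=|z|I+K.$$

When no fast spatial transform is used, the experiments in [6] replace each shifted solve by one V-cycle. If $F(z)$ is the resulting approximation of $(zI+K)^{-1}$, then GMRES acts on
$$\mathcal M_F=F(G)\widehat{\mathcal A}.$$

**Definition 1.1.** Fix $s=0$ (Euclidean norm) or $s=\frac12$ (energy norm), and let $E(z)=I-F(z)(zI+K)$. For $0\le\delta<1$, the inner solver $F$ is *$\delta$-accurate* if, at every shift,
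$$\|H(z)^sE(z)H(z)^{-s}\|_2\le\delta.\tag{1}$$
For $0<\eta\le1$, it is *$(\delta,\eta)$-sectorial* if it is holomorphic and satisfies (1) on all of
$$\Sigma_\eta=\{z\ne0:|\arg z|<\pi/2+\eta\}.$$

We consider full GMRES in exact complex arithmetic. It minimizes the preconditioned residual $\mathbf r_k$ in the norm $\|\mathbf x\|_{(s)}=\|\mathcal P_{MS}^s\mathbf x\|_2$. Let $\mathcal N_R(F)$ be the number of eigenvalues $\mu$ of $\mathcal M_F$ with $|\mu-1|>R$, counted with algebraic multiplicity.

Our lower bounds assume, for a fixed $b\in(0,1)$, that
$$\max\{\alpha,\|K\|_2\}\le n^{-b}.\tag{2}$$
This holds for large $n$ if $\gamma$ and the spatial grid are fixed. It also allows $m$ to grow like a power of $n$. The results are as follows.

1. Under (2), the largest value of $\mathcal N_R(F)$ over $\delta$-accurate solvers is asymptotic to $2m\log\log n/\log(R/\delta)$ (Theorem 3.5). So the eigenvalue count implied by [6] does not extend to any fixed positive inner accuracy.
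2. Under (2), GMRES can stagnate completely for order $m\log\log n$ steps (Theorem 3.6). This order is optimal for $s=\frac12$, and for $s=0$ when $m\ge\log n$.
3. For sectorial solvers, $\log n$ can be replaced by $1+\log(1/\eta)$ in the outlier bound. If $\delta(1+\log(1/\eta))$ is small, the convergence factor is independent of $m$ as well (Theorem 3.7). Proposition 3.8 verifies this hypothesis for a model V-cycle.

The case $\omega=1$ of $\mathcal P_S$ is due to Wu and Zhou [20]. For backward Euler and $\omega=-1$, Bouillon, Samaey and Meerbergen [2] located the preconditioned eigenvalues in a fixed half-disc. They deduced a GMRES bound involving an eigenvector condition number. Mesh-independent rates for $\epsilon$-circulant preconditioners were later proved in [7, 11, 12], and a continuous iteration was analyzed in [8]. These bounds concern exact solves.

Approximate inner solvers have been developed in [9, 10, 19]. For a symmetric reformulation of initial value problems, they are covered by the theory in [15]. General perturbation bounds for GMRES [18] are normwise, and $\|\mathcal P_S^{-1}\widehat{\mathcal A}\|_2$ is not bounded in $n$. We know of no earlier determination of the outlier count for inexact solves. Our upper bounds use established devices: Jensen's formula for perturbation determinants [5], and residual polynomials obtained by truncating such determinants [16]. The view of multigrid as a holomorphic function of the shift comes from waveform relaxation [14].

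Section 2 collects the auxiliary results, and Section 3 contains the main theorems. Section 4 gives an example of stagnation with only $256$ time steps.

## 2 Preliminaries on $\omega$-circulant matrices and GMRES

Throughout, $\theta$, $\omega$, $T$ and $\gamma_0$ are fixed, $0<\gamma\le\gamma_0$ and $n\ge3$. Positive constants $c$, $C$, and the constants in $O(\cdot)$, depend only on these four fixed quantities. In particular, $\alpha\ge c/n$. Constants $C'$ may also depend on $\delta$, $b$ and the radii in question. No constant depends on $n$, $m$, $K$ or $\gamma$. Unmarked norms are Euclidean.

Let $\rho=-(1-\theta)/\theta$ and $\chi=1-\omega\rho^n$. Then $\det f_2(Z_\omega)=\theta^n\chi\ne0$. Either $|\rho|<1$ or $\chi\in\{1\pm\omega\}$, so $c\le|\chi|\le2$.

**Lemma 2.1.** *Let $S_2=f_2(Z_\omega)$, $\mathbf u=|\chi|^{1/2}S_2^{-1}\mathbf e_1$ and $\mathbf v^*=\omega\chi|\chi|^{-1/2}\mathbf e_n^\top S_2^{-1}$. Then*
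$$B-S=\mathbf u\mathbf v^*,\qquad B+B^\top\succeq|\chi|\mathbf u\mathbf u^*,\qquad B+B^\top\succeq|\chi|\mathbf v\mathbf v^*.$$

*Proof.* Put $B_1=I-Z$, $B_2=f_2(Z)$ and $S_1=I-Z_\omega$. Since $(1-\theta)B_1+B_2=I$,
$$B-S=B_2^{-1}(B_1S_2-B_2S_1)S_2^{-1}=\omega B_2^{-1}\mathbf e_1\mathbf e_n^\top S_2^{-1}.$$
From $\mathbf e_n^\top B_2^{-1}\mathbf e_1=\rho^{n-1}/\theta$ we get $B_2^{-1}\mathbf e_1=\chi S_2^{-1}\mathbf e_1$ and $\mathbf e_n^\top B_2^{-1}=\chi\mathbf e_n^\top S_2^{-1}$. This proves the first claim. The other two follow by congruence from
$$B_1B_2^\top+B_2B_1^\top=\mathbf e_1\mathbf e_1^\top+(2\theta-1)B_1B_1^\top,\qquad B_1^\top B_2+B_2^\top B_1=\mathbf e_n\mathbf e_n^\top+(2\theta-1)B_1^\top B_1.\qquad\square$$

It follows that $\widehat{\mathcal A}=\mathcal P_S+\mathcal U\mathcal V^*$, where
$$\mathcal U=\operatorname{diag}(\mathbf u,\mathbf v)\otimes I_m,\qquad\mathcal V=\operatorname{diag}(\mathbf v,\mathbf u)\otimes I_m$$
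have $2m$ columns.

The eigenvalues of $Z_\omega$ are the roots $w_k=e^{\mathrm i\phi_k}$ of $w^n=\omega$, with $\phi_k\in(-\pi,\pi]$. The eigenvectors are $\mathbf x_k=n^{-1/2}(w_k^{1-j})_{j=1}^n$. Writing $f_2=\frac12(1+w)+(\theta-\frac12)(1-w)$ shows that, on the closed unit disc,
$$\tfrac12|1+w|\le|f_2(w)|\le1,\qquad \operatorname{Re}f(w)\ge0\quad\text{wherever }f_2(w)\ne0.\tag{3}$$
Moreover, $|f_2(w_k)|=\theta|1-\rho w_k|\ge\theta|\chi|/n$.

After multiplying each $\mathbf x_k$ by a unimodular number, we have $\mathbf x_k^*\mathbf u=\mathbf v^*\mathbf x_k=:a_k$, where
$$a_k^2=\frac{\chi w_k}{n f_2(w_k)^2}.$$
Put $\lambda_k=f(w_k)$. In this basis $G$ splits into the normal blocks
$$G_k=\begin{bmatrix}\lambda_k&-\alpha\\\alpha&\bar\lambda_k\end{bmatrix},\qquad\text{with eigenvalues }z_k^\pm=\operatorname{Re}\lambda_k\pm\mathrm i\sqrt{(\operatorname{Im}\lambda_k)^2+\alpha^2}.$$
Both eigenvalues have modulus $\beta_k=(|\lambda_k|^2+\alpha^2)^{1/2}$. Let $\Pi_k^\pm$ be the spectral projections of $G_k$, and let $A_k=\operatorname{diag}(a_k,\bar a_k)$. We write
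$$\langle\Phi\rangle:=\mathcal V^*\Phi(G)\mathcal U=\sum_k\sum_\pm A_k\Pi_k^\pm A_k\otimes\Phi(z_k^\pm).\tag{4}$$

**Lemma 2.2.** *For every $t\ge\alpha$,*
$$\sum_k|a_k|^2\le Cn,\qquad\sum_k\frac{|a_k|^2}{\beta_k}\le C\log n,\qquad\sum_k\frac{|a_k|^2}{|\lambda_k|^2+t^2}\le\frac Ct.$$

*Proof.* Order the nodes with $\operatorname{Re}w_k\ge0$ by their distance from $1$. The $l$-th one has $|1-w_k|\ge2(l-1)/n$. By (3) and $\alpha\ge c/n$, it satisfies $|a_k|^2\le C/n$ and $|\lambda_k|+t\ge c(l/n+t)$.

Order the remaining nodes by their distance from $-1$. The $l$-th one has $|1-w_k|\ge1$ and $|f_2(w_k)|\ge cl/n$. Its contributions to the three sums are therefore at most $Cn/l^2$, $C/l$ and $Cn^{-1}(1+t^2l^2/n^2)^{-1}$. Summation over $l\ge1$ gives the claims. $\square$

The logarithm in the second sum is the source of the extra outliers. For holomorphic functions it is removed by cancellation.

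**Lemma 2.3.** *If $\|\Phi(z)\|\le1/|z|$ at every shift, then $\|\langle\Phi\rangle\|\le C\log n$. If $\Phi$ is holomorphic and satisfies this bound on $\Sigma_\eta$, then*
$$\|\langle\Phi\rangle\|\le C(1+\log(1/\eta)).$$

*Proof.* The first claim follows from (4) and Lemma 2.2. For the second, Cauchy's estimate gives $\|\Phi'(z)\|\le C/(\eta|z|^2)$ for $\operatorname{Re}z\ge0$, $z\ne0$.

*Step 1: removing the coupling.* Let $G_k'=\operatorname{diag}(\lambda_k+\alpha,\bar\lambda_k+\alpha)$, with diagonal entries $z_j'$ and coordinate projections $\Pi_j'$. The eigenvalues of $G_k$ and $G_k'$ lie in $\{\operatorname{Re}z\ge0,\ |z|\ge\beta_k\}$. Two points of this set can be joined within it by a path at most $\pi/2$ times as long as their distance. Furthermore,
$$\Phi(G_k)-\Phi(G_k')=\sum_{\pm,j}\Pi_k^\pm\Pi_j'\otimes\big(\Phi(z_k^\pm)-\Phi(z_j')\big),\qquad (z_k^\pm-z_j')\Pi_k^\pm\Pi_j'=\Pi_k^\pm(G_k-G_k')\Pi_j'.$$
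Since $\|G_k-G_k'\|\le2\alpha$, the difference has norm at most $C\alpha/(\eta\beta_k^2)$. It also has norm at most $2/\beta_k$. With $t_k=\min\{\beta_k,\alpha/\eta\}\ge\alpha$, we obtain
$$\|\Phi(G_k)-\Phi(G_k')\|\le\frac{Ct_k}{\beta_k^2}\le C\int_{t_k}^{2t_k}\frac{dt}{|\lambda_k|^2+t^2}\le C\int_\alpha^{2\alpha/\eta}\frac{dt}{|\lambda_k|^2+t^2}.$$
By Lemma 2.2, replacing every $G_k$ by $G_k'$ changes (4) by at most $C\log(2/\eta)$.

*Step 2: a Riemann sum.* After the replacement, (4) is block diagonal. Its blocks are $\frac\chi n\sum_kg(w_k)$ and $\frac{\bar\chi}n\sum_kg(\bar w_k)$, where
$$g(w)=wf_2(w)^{-2}\Phi(f(w)+\alpha).$$
We estimate the first block; the second is treated identically.

Let $\mathcal C$ consist of the circle $|w|=1-1/n$ and the radial segments joining it to the nodes. Put $d(w)=\operatorname{dist}(w,\{\pm1\})+1/n$.

- If $w\in\mathcal C$ and $\operatorname{Re}w\ge0$, then $|f_2|\ge\frac12$ and $|f+\alpha|\ge c\,d(w)$.
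- If $w\in\mathcal C$ and $\operatorname{Re}w<0$, then $|f+\alpha|\ge1/|f_2|$ and $|f_2|\ge c\,d(w)$. On the segments, this uses $|f_2(tw_k)|\ge|f_2(w_k)|/2$ for $0\le t\le1$.

As $f'=-f_2^{-2}$, these inequalities give $\|g\|\le C/d$ and $\|g'\|\le C/(\eta d^2)$ on $\mathcal C$. The mean of $g$ over the circle is $g(0)=0$. Compare $g(w_k)$ with the mean over the arc of angle $2\pi/n$ centered at $(1-1/n)w_k$. Every point of this arc is joined to $w_k$ by a path in $\mathcal C$ of length $O(1/n)$. Therefore
$$\Big\|\frac1n\sum_kg(w_k)\Big\|\le C\sum_{l\ge1}\min\Big\{\frac1l,\frac1{\eta l^2}\Big\}\le C(1+\log(1/\eta)).\qquad\square$$

The last lemma converts eigenvalues into stagnation without any assumption on the eigenvectors. Complete stagnation is studied in [21], and the variational argument is of the type used in [1].

**Lemma 2.4.** *Let $\mu_1,\dots,\mu_L$ be distinct eigenvalues of a matrix $\mathcal M$. Suppose that positive weights $\varpi_j$ satisfy $\sum_j\varpi_jQ(\mu_j)=Q(0)$ for all polynomials $Q$ of degree at most $k$. Then, for every inner product, there is an initial residual $\mathbf r_0\ne0$ for which GMRES gives $\|\mathbf r_k\|=\|\mathbf r_0\|$ in the induced norm.*

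*Proof.* Let $\mathbf y_j$ be corresponding eigenvectors. Among the unit vectors $\mathbf r_0=\sum_jc_j\mathbf y_j$, choose one that maximizes $\prod_j|c_j|^{\varpi_j}$. Since $\sum_j\varpi_j=1$, the function
$$t\mapsto\log\|\mathbf r_0+tc_j\mathbf y_j\|-\varpi_j\log|1+t|,\qquad t\in\mathbb C,$$
has a local minimum at $0$. Differentiation gives $(c_j\mathbf y_j,\mathbf r_0)=\varpi_j$. If $\deg Q\le k$ and $Q(0)=1$, then $(Q(\mathcal M)\mathbf r_0,\mathbf r_0)=1$, and hence $\|Q(\mathcal M)\mathbf r_0\|\ge1$. $\square$

## 3 Main results

We write $\nu=1-\mu$ and $\mathcal R=I-\mathcal M_F$. For a $\delta$-accurate solver, set $\Lambda=\log n$. For a $(\delta,\eta)$-sectorial solver, set $\Lambda=\min\{\log n,\,1+\log(1/\eta)\}$. Finally, let $\Gamma=n$ if $s=0$ and $\Gamma=\log n$ if $s=\frac12$. In all cases, $1\le\Lambda\le\Gamma$.

### 3.1 Reduction to a matrix of order $2m$

By Lemma 2.1,
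$$\mathcal M_F=I-E(G)+F(G)\mathcal U\mathcal V^*.\tag{5}$$
For $s=0$, at most $4m$ singular values of $\mathcal M_F$ therefore lie outside $[1-\delta,1+\delta]$. The singular value cluster of [6] thus persists under inexact solves. The eigenvalues are governed by
$$N(\nu)=I_{2m}+\big\langle(\nu I-E)^{-1}F\big\rangle,\qquad|\nu|>\delta.$$

**Proposition 3.1.** *Let $F$ be $\delta$-accurate, $|\nu|>\delta$ and $Y=\langle(zI+K)^{-1}\rangle$.*

*(i) $\det(\nu I-\mathcal R)=\det(\nu I-E(G))\det N(\nu)$.*

*(ii) With $X(\nu)=\langle E(\nu I-E)^{-1}(zI+K)^{-1}\rangle$,*
$$N(\nu)=I+\frac1\nu Y+\frac{1-\nu}\nu X(\nu),\qquad\|Y\|\le C,\qquad\|X(\nu)\|\le\frac{C\Lambda\delta}{|\nu|-\delta}.\tag{6}$$

*(iii) If $N(\nu)$ is invertible, then*
$$\|(\nu I-\mathcal R)^{-1}\|_{(s)}\le\frac1{|\nu|-\delta}\Big(1+\frac{C\,\Gamma\,\|N(\nu)^{-1}\|}{|\nu|-\delta}\Big).$$
*The product $\det N(\nu)\,(\nu I-\mathcal R)^{-1}$ extends holomorphically to $|\nu|>\delta$.*

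*(iv) $\|(I+tY)^{-1}\|\le1+2/|\chi|$ for $0\le t\le1$.*

*Proof.* Put $\Phi_\nu=(\nu I-E)^{-1}F$. By (5),
$$\nu I-\mathcal R=(\nu I-E(G))(I+\Phi_\nu(G)\mathcal U\mathcal V^*),$$
which gives (i).

The identity in (6) follows from $\frac{1-x}{\nu-x}=\frac1\nu+\frac{1-\nu}\nu\frac x{\nu-x}$. On $\Sigma_1$ we have $\|H(z)(zI+K)^{-1}\|\le4$. Hence every matrix $D$ satisfies
$$\|D(zI+K)^{-1}\|\le4\|H(z)^sDH(z)^{-s}\|/|z|.$$
Lemma 2.3 now bounds $X$ and, with $\eta=1$, also $Y$.

For (iii), the Woodbury formula reads
$$(\nu I-\mathcal R)^{-1}=\big(I-\Phi_\nu(G)\mathcal UN(\nu)^{-1}\mathcal V^*\big)(\nu I-E(G))^{-1}.$$
Multiplication by $\det N$ replaces $N^{-1}$ by the adjugate, which gives the extension. The norm bound follows from Lemma 2.2, because
$$\|\mathcal P_{MS}^s\Phi_\nu(G)\mathcal U\|\,\|\mathcal V^*\mathcal P_{MS}^{-s}\|\le\frac8{|\nu|-\delta}\Big(\sum_k|a_k|^2\beta_k^{2s-2}\Big)^{1/2}\Big(\sum_k|a_k|^2\beta_k^{-2s}\Big)^{1/2}\le\frac{C\,\Gamma}{|\nu|-\delta}.$$

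For (iv), let $t>0$, $\mathbf y=(I+tY)\mathbf c$ and $\mathbf x=t\mathcal P_S^{-1}\mathcal U\mathbf c$. Then
$$\mathcal V^*\mathbf x=\mathbf y-\mathbf c,\qquad\big((1-t)\mathcal P_S+t\widehat{\mathcal A}\big)\mathbf x=t\,\mathcal U\mathbf y.$$
The Hermitian part of $\mathcal P_S$ is positive semidefinite. Lemma 2.1 therefore gives
$$\tfrac12|\chi|\max\{\|\mathcal U^*\mathbf x\|,\|\mathcal V^*\mathbf x\|\}^2\le\operatorname{Re}\mathbf x^*\widehat{\mathcal A}\mathbf x\le\|\mathcal U^*\mathbf x\|\,\|\mathbf y\|.$$
Thus $\|\mathbf y-\mathbf c\|\le2\|\mathbf y\|/|\chi|$, which proves (iv). $\square$

Taking $\nu=1$ shows that $\mathcal M_F$ is nonsingular. Every vector is therefore the initial preconditioned residual of some right-hand side.

### 3.2 Arbitrary inner solvers - upper bounds

**Theorem 3.2.** *Let $F$ be $\delta$-accurate and $r>\delta$.*

*(i) For $R>r$,*
$$\mathcal N_R(F)\le\frac{2m\log(C'\Lambda)}{\log(R/r)}.$$

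*(ii) If $r<1$, then for all $k$,*
$$\|\mathbf r_k\|_{(s)}\le\frac\Gamma\Lambda(C'\Lambda)^{2m}r^k\|\mathbf r_0\|_{(s)}.$$

*Proof.* By (6), $\|N\|\le\Theta:=C'\Lambda$ on $|\nu|=r$, where we take $C'\ge1$. The function $\varphi=\det N$ is holomorphic for $|\nu|>\delta$ and at infinity. It satisfies $\varphi(\infty)=1$ and $|\varphi|\le\Theta^{2m}$ on $|\nu|=r$. Jensen's formula for $x\mapsto\varphi(1/x)$, together with Proposition 3.1(i), proves (i).

For (ii), expand $\varphi(\nu)=\sum_{j\ge0}c_j\nu^{-j}$, where $|c_j|\le\Theta^{2m}r^j$. Let $Q_k(\nu)=\sum_{j=0}^kc_j\nu^{k-j}$. Comparing Laurent coefficients at infinity and using Proposition 3.1(iii), we find
$$Q_k(\mathcal R)=\frac1{2\pi\mathrm i}\oint_{|\nu|=r}\nu^k\varphi(\nu)(\nu I-\mathcal R)^{-1}\,d\nu.$$
On this circle the adjugate of $N$ has norm at most $\Theta^{2m-1}$. Hence
$$\|Q_k(\mathcal R)\|_{(s)}\le C'(\Gamma/\Lambda)\Theta^{2m}r^k.$$

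By Proposition 3.1(iv), $|\varphi(1)|=|\det(I+Y)|\ge C^{-2m}$. Also,
$$|Q_k(1)-\varphi(1)|\le\Theta^{2m}r^k/(1-r).$$
If the right-hand side is at most $\frac12C^{-2m}$, then the residual polynomial $Q_k(1-\mu)/Q_k(1)$ gives (ii). Otherwise the factor in (ii) exceeds $1$ once $C'$ is enlarged, and there is nothing to prove. $\square$

### 3.3 Arbitrary inner solvers - lower bounds

The solvers constructed here have $E(z)$ diagonal in an orthonormal eigenbasis of $K$. They satisfy (1) for both values of $s$. The matrix $\mathcal M_F$ then splits into $m$ problems, in each of which $K$ is a scalar $\sigma\in[0,n^{-b}]$.

We divide part of the shifts into $q$ bands of equal logarithmic width. For $l=1,\dots,q$, let
$$\mathcal I_l=\{k:n^{-bl/q}<|\phi_k|\le n^{-b(l-1)/q}\},\qquad W_l=\sum_{k\in\mathcal I_l}\frac{A_k\Pi_k^+A_k}{z_k^++\sigma}.$$

**Lemma 3.3.** *Under (2), $\|W_l-W\|\le C$ for all $l$, where*
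$$W=\frac{b\log n}{2\pi\mathrm i\,q}\operatorname{diag}(\chi,\bar\chi).$$

*Proof.* We have
$$\lambda_k=\frac{(2\theta-1)(1-\cos\phi_k)-\mathrm i\sin\phi_k}{|f_2(w_k)|^2}.$$
For $n^{-b}<|\phi_k|\le1$, it follows that $|z_k^++\sigma|\ge c|\phi_k|$ and
$$z_k^++\sigma=\mathrm i|\phi_k|+O(\phi_k^2+n^{-b}),\qquad a_k^2=\frac\chi n\big(1+O(|\phi_k|)\big).$$
With $y_k=\operatorname{Im}\lambda_k$, the projection is
$$\Pi_k^+=\frac12I+\frac1{2\sqrt{y_k^2+\alpha^2}}\begin{bmatrix}y_k&\mathrm i\alpha\\-\mathrm i\alpha&-y_k\end{bmatrix}.$$
It differs by $O(n^{-b}/|\phi_k|)$ from $\operatorname{diag}(1,0)$ if $\phi_k<0$, and from $\operatorname{diag}(0,1)$ if $\phi_k>0$.

The $k$-th summand of $W_l$ is therefore $(\mathrm in|\phi_k|)^{-1}$ times $\operatorname{diag}(\chi,0)$ or $\operatorname{diag}(0,\bar\chi)$, respectively, with error $O(n^{-1}+n^{-1-b}\phi_k^{-2})$. The angles have spacing $2\pi/n$, so these errors sum to $O(1)$. For either sign of $\phi_k$, the sum of $1/(n|\phi_k|)$ over the band is $b\log n/(2\pi q)+O(1)$. $\square$

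Given $\xi\in\mathbb C^q$ with $\|\xi\|_\infty\le\delta$, define
$$E(z_k^+)=\xi_l\quad(k\in\mathcal I_l),\qquad E=0\text{ at all other shifts}.\tag{7}$$
This is a well-defined function of the shift. Indeed, $\beta_k$ increases strictly with $|\phi_k|$, and $\operatorname{Im}z_k^+>0>\operatorname{Im}z_k^-$.

Fix $R>\delta>0$ with $R\ne1$, and fix $\epsilon\in(0,1)$. Choose
$$q=\Big\lfloor\frac{(1-\epsilon)\log\log n}{\log(R/\delta)}\Big\rfloor.\tag{8}$$
On $|\nu|=R$, formula (6) becomes
$$\frac\nu{1-\nu}W^{-1}N(\nu)=\psi(\nu;\xi)I_2+\mathcal E(\nu;\xi),\qquad\psi(\nu;\xi)=\sum_{l=1}^q\frac{\xi_l}{\nu-\xi_l},\tag{9}$$
where
$$\mathcal E=W^{-1}\Big(\frac{\nu I+Y}{1-\nu}+\sum_l\frac{\xi_l}{\nu-\xi_l}(W_l-W)\Big).$$
Lemma 3.3 gives $\|\mathcal E\|\le C'q^2/\log n$, whereas $(\delta/R)^q\ge(\log n)^{\epsilon-1}$. For all large $n$, uniformly in $\sigma$, $\xi$ and $|\nu|=R$, we conclude that
$$\|\mathcal E(\nu;\xi)\|<\tfrac13(\delta/R)^q.\tag{10}$$

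The next lemma, an inequality of Turán's power sum type, lets us place eigenvalues exactly.

**Lemma 3.4.** *Let $\nu_1,\dots,\nu_q$ be equally spaced on $|\nu|=R$. If $\|\xi\|_\infty=\delta<R$, then*
$$\max_j|\psi(\nu_j;\xi)|\ge\tfrac13(\delta/R)^q.$$

*Proof.* Denote the maximum by $\psi_*$. Put
$$Q(x)=\prod_l(1-\xi_lx/R)=1+\sum_{l=1}^qc_lx^l,\qquad D^2=\sum_{l=1}^ql^2|c_l|^2.$$
At $x_j=R/\nu_j$ we have $x_jQ'(x_j)=-\psi(\nu_j;\xi)Q(x_j)$. The monomials $x,\dots,x^q$ are orthonormal for the uniform probability measure on these points. Taking norms gives $D\le\psi_*(1+D)$.

The polynomial $Q$ has a root of modulus $R/\delta$. Hence, by the Cauchy–Schwarz inequality,
$$1\le(R/\delta)^q\sum_l|c_l|\le2D(R/\delta)^q.$$
Thus $\psi_*\ge D/(1+D)\ge\frac13(\delta/R)^q$. $\square$

**Theorem 3.5.** *Fix $0<\delta<1$, $R>\delta$ and $b\in(0,1)$. As $n\to\infty$, uniformly over $m$, $K$ and $\gamma\le\gamma_0$ satisfying (2),*
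$$\max_{F\ \delta\text{-accurate}}\mathcal N_R(F)=(2+o(1))\,m\,\frac{\log\log n}{\log(R/\delta)}.$$
*The upper bound does not require (2).*

*Proof.* The upper bound follows from Theorem 3.2(i) by letting $n\to\infty$ and then $r\downarrow\delta$.

For the lower bound we may assume $R\ne1$, since $\mathcal N_R$ is nonincreasing in $R$. In each scalar problem take $\xi_l=\delta e^{2\pi\mathrm il/q}$. Then
$$\psi(\nu;\xi)=\frac{q\delta^q}{\nu^q-\delta^q},$$
so $|\psi|\ge\frac12(\delta/R)^q$ on $|\nu|=R$. Consider
$$\det\Big(tN(\nu)+(1-t)\frac{1-\nu}\nu\psi(\nu;\xi)W\Big),\qquad0\le t\le1.$$
These functions are holomorphic on $|\nu|\ge R$, including infinity. By (9) and (10), they do not vanish on the circle. By the argument principle, they all have the same number of zeros outside it.

At $t=0$ there is a zero of order $2q$ at infinity. At $t=1$ the value at infinity is $1$, so $\det N$ has at least $2q$ finite zeros with $|\nu|>R$. Proposition 3.1(i), applied to all $m$ scalar problems, gives $\mathcal N_R(F)\ge2mq$. Since $\epsilon$ in (8) is arbitrary, the theorem follows. $\square$

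A large number of outliers need not slow GMRES down. We now arrange them so that they do.

**Theorem 3.6.** *Fix $0<\delta<1$ and $b\in(0,1)$, and assume (2). As $n\to\infty$, there are a $\delta$-accurate solver and an integer*
$$k\ge\Big(\frac12-o(1)\Big)\,m\,\frac{\log\log n}{\log(1/\delta)}$$
*with the following property. For every inner product, some nonzero initial residual makes GMRES for $\mathcal M_F$ stagnate completely for $k$ steps. The $o(1)$ term is uniform in $m$, $K$ and $\gamma\le\gamma_0$.*

*Proof.* Fix $R>1$, and take $q$ from (8) with $n$ large. We first show that, in one scalar problem, any $q$ equally spaced points $\nu_j$ on $|\nu|=R$ can be made eigenvalues of $\mathcal R$.

For $0\le t\le1$, define
$$\Xi_t(\xi)=\Big(\det\big(\psi(\nu_j;\xi)I_2+t\,\mathcal E(\nu_j;\xi)\big)\Big)_{j=1}^q\in\mathbb C^q.$$
These maps are holomorphic near the polydisc $\|\xi\|_\infty\le\delta$. By Lemma 3.4 and (10), none of them has a zero on its boundary.

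We use the following standard fact [13]. If a map into $\mathbb C^q$ is holomorphic near the closure of a bounded domain in $\mathbb C^q$ and has no boundary zeros, then its Brouwer degree at $0$ is positive exactly when it has a zero inside. Since $\Xi_0(0)=0$, homotopy invariance of the degree gives a zero $\xi$ of $\Xi_1$. For the corresponding solver (7), every $N(\nu_j)$ is singular, as required.

Now let $L=mq$ and $\zeta=e^{2\pi\mathrm i/L}$. The points $R\zeta^j$, $0\le j<L$, split into $m$ equally spaced sets of $q$ points. Assign one set to each scalar problem. Then all the numbers $\mu_j=1-R\zeta^j$ are eigenvalues of $\mathcal M_F$. Put
$$k=\lfloor(L-1)/2\rfloor,\qquad\varpi_j=\frac1L\sum_{|l|\le k}R^{-|l|}\zeta^{-jl}.$$
Comparison with the Poisson kernel gives
$$L\varpi_j\ge\frac{R-1}{R+1}-\frac{2R^{-k}}{R-1}>0$$
for large $n$. Since $2k<L$, we also have $\sum_j\varpi_j(1-\mu_j)^l=1$ for $0\le l\le k$. Lemma 2.4 therefore applies. Letting $n\to\infty$, and then $\epsilon\downarrow0$ and $R\downarrow1$, proves the theorem. $\square$

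Theorems 3.2(ii) and 3.6 determine the order of the worst-case iteration count for any fixed relative tolerance in $(0,1)$. Assume (2), and let either $s=\frac12$, or $s=0$ and $m\ge\log n$. Then this count lies between $\frac12-o(1)$ and $2+o(1)$ times
$$m\,\frac{\log\log n}{\log(1/\delta)}.$$

### 3.4 Sectorial inner solvers - uniform convergence factor

**Theorem 3.7.** *Let $F$ be $(\delta,\eta)$-sectorial, with arbitrary $K\succeq0$ and $\gamma\le\gamma_0$.*

*(i) For $\delta<r<R$,*
$$\mathcal N_R(F)\le\frac{2m\log\big(C'(1+\log(1/\eta))\big)}{\log(R/r)}.$$

*(ii) There are $c_0>0$ and $\kappa<1$, depending only on $\theta$, $\omega$, $T$ and $\gamma_0$, such that $\delta(1+\log(1/\eta))\le c_0$ implies*
$$\|\mathbf r_k\|_{(s)}\le C\,\Gamma\,\kappa^k\|\mathbf r_0\|_{(s)}\qquad\text{for all }k.$$

*Proof.* Part (i) is Theorem 3.2(i) with the sectorial value of $\Lambda$.

For (ii), let $\mathcal O=\{t\in\mathbb C:\operatorname{dist}(t,[0,1])\le\epsilon_0\}$. By Proposition 3.1(iv) and $\|Y\|\le C$, we can fix $\epsilon_0\in(0,\frac12]$ so that $\|(I+tY)^{-1}\|\le C$ on $\mathcal O$.

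If $1/\nu\in\mathcal O$, then $|\nu|\ge\frac23$ and $|(1-\nu)/\nu|\le\frac32$. For $c_0\le\frac13$, the last term of $N(\nu)$ in (6) has norm at most $Cc_0$. Taking $c_0$ small, we obtain $\|N(\nu)^{-1}\|\le C$ for all such $\nu$.

The spectrum of $\mathcal R$ therefore lies in the fixed bounded Jordan domain
$$\mathcal J=\{0\}\cup\{\nu\ne0:1/\nu\notin\mathcal O\}.$$
On $\partial\mathcal J$ the resolvent has norm at most $C\Gamma$, by Proposition 3.1(iii). Since $1\notin\overline{\mathcal J}$, Runge's theorem gives a fixed polynomial $Q$ with $Q(1)=1$ and $|Q|\le\frac12$ on $\overline{\mathcal J}$. Cauchy's formula yields $\|Q(\mathcal R)^j\|_{(s)}\le C\Gamma2^{-j}$. This proves (ii) with $\kappa=2^{-1/\deg Q}$. $\square$

In the energy norm, part (ii) gives $O(\log\log n+\log(1/\mathrm{tol}))$ iterations, whatever the value of $m$. The same bound holds for Euclidean GMRES with the additional prefactor $\operatorname{cond}(\mathcal P_{MS})^{1/2}$ in the residual estimate.

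**Remark 1.** Holomorphy in the right half-plane alone is not sufficient. For $\theta=\frac12$, the shifts form a finite subset of the imaginary axis. By the Rudin–Carleson theorem [17], data on a finite subset of the boundary have a holomorphic extension that is continuous up to the boundary and has the same maximum modulus. The errors (7) thus extend to the half-plane with the same $\delta$.

### 3.5 Implementation by one V-cycle

Let $K=K^{(J)}$ be positive definite. For $l=1,\dots,J$, suppose that there are real prolongations $P_l$ with $P_l^\top P_l=I$ and $K^{(l-1)}=P_l^\top K^{(l)}P_l$. Suppose also that there are numbers $\varrho_l\ge\|K^{(l)}\|$ with $\varrho_l\ge2\varrho_{l-1}$ and
$$\big\|(K^{(l)})^{-1}-P_l(K^{(l-1)})^{-1}P_l^\top\big\|\le C_A/\varrho_l.\tag{11}$$
This is the usual approximation property of nested finite element spaces under full elliptic regularity, written in $L^2$-orthonormal bases. The constant $C_A$ does not depend on $\tau$.

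For the matrix $zI+K^{(l)}$, the V-cycle performs $p$ Richardson steps with step length $(z+\varrho_l)^{-1}$, followed by one recursive coarse correction. Level $0$ is solved exactly. We treat the complex shift as a perturbation of a real one. The argument adapts [3], in the spirit of [4].

**Proposition 3.8.** *Under these assumptions there is an absolute constant $C_1$ with the following property. If $p\ge4$ and $\delta:=C_1\sqrt{C_A}\,p^{-1/4}<1$, then one V-cycle is $(\delta,1/p)$-sectorial for $s=\frac12$.*

*Proof.* Write $P=P_l$, $K_c=K^{(l-1)}$ and $R_z=(zI+K_c)^{-1}P^\top(zI+K^{(l)})$. The error matrices satisfy $E_0=0$ and
$$E_l=(1+z/\varrho_l)^{-p}\big(I-P(I-E_{l-1})R_z\big)(I-K^{(l)}/\varrho_l)^p.$$
They are holomorphic off $(-\infty,0]$.

Fix $z\in\Sigma_{1/p}$. Put $t=|z|$, $t_l=t/\varrho_l$ and $H_l=tI+K^{(l)}$. Let $\|\cdot\|_l$ be the $H_l$-norm, and let $\delta_l=\|E_l\|_l$. In these norms $P$ is an isometry, and $PR_t$ is the orthogonal projection onto its range.

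Let $\Delta_t=H_l^{-1}-PH_{l-1}^{-1}P^\top$, so that $\Delta_0$ is the matrix in (11). Then
$$\Delta_t=\big(I+t(K^{(l)})^{-1}\big)^{-1}\Delta_0\big(I+tPK_c^{-1}P^\top\big)^{-1}.$$
Hence $\|\Delta_t\|\le C_A/\varrho_l$. Also, $\Delta_tH_l\Delta_t=\Delta_t$.

Take $\|\mathbf x\|_l=1$, and set $\mathbf y=(I-K^{(l)}/\varrho_l)^p\mathbf x$ and $\mathbf y_\perp=\mathbf y-PR_t\mathbf y=\Delta_tH_l\mathbf y$. Then $\|\mathbf y\|_l\le1$ and $\|\mathbf y_\perp\|^2\le C_A/\varrho_l$. The inequality $2p\,x(1-x)^{2p}\le1-(1-x)^{2p}$ on $[0,1]$ gives
$$\|\mathbf y_\perp\|_l^2\le\frac{C_A}{\varrho_l}\|H_l\mathbf y\|^2\le C_At_l+\frac{C_A}{2p}(1-\|\mathbf y\|_l^2).$$
Let $d_l=\max\{\delta_l,\sqrt{C_A/(2p)}\}$. By orthogonality,
$$\|\mathbf y_\perp+PE_{l-1}R_t\mathbf y\|_l^2\le C_At_l+d_{l-1}^2.$$

Next, $(R_z-R_t)\mathbf y=(z-t)(zI+K_c)^{-1}P^\top\mathbf y_\perp$, whose $H_{l-1}$-norm is at most $8\sqrt{C_At_l}$. We have
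$$(1+z/\varrho_l)^pE_l\mathbf x=\mathbf y_\perp+PE_{l-1}R_t\mathbf y-P(I-E_{l-1})(R_z-R_t)\mathbf y.$$
Put $g_l=|1+z/\varrho_l|^{-p}$. As long as $d_{l-1}\le1$, it follows that
$$d_l\le\max\{1,g_l\}\,d_{l-1}+17\sqrt{C_A}\,g_l\sqrt{t_l}.\tag{12}$$

On $\Sigma_{1/p}$ we have $|1+z/\varrho_l|^2\ge1-2t_l/p+t_l^2$. Thus $g_l\le e^{2t_l}$ if $t_l\le4/p$, and $g_l\le(1+pt_l^2/2)^{-1/2}$ otherwise. The $t_l$ decrease by at least a factor of two per level. Therefore, with absolute constants $C_2$ and $C_3$,
$$\prod_l\max\{1,g_l\}\le e^4,\qquad\sum_lg_l\sqrt{t_l}\le C_2\sum_l\min\{t_l^{1/2},(pt_l)^{-1/2}\}\le C_3\,p^{-1/4}.$$
Induction in (12) gives $d_l\le e^4(1+17C_3)\sqrt{C_A}\,p^{-1/4}$ on all levels, provided that this number is below $1$. $\square$

Since $p^{-1/4}(1+\log p)\to0$, both parts of Theorem 3.7 apply to a single V-cycle once $p$ is large enough. The required $p$ is independent of $n$, $m$, $J$ and $\gamma\le\gamma_0$.

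## 4 An example

The lower bounds above are asymptotic, and their proofs require very large $n$. The following calculation shows that stagnation of length proportional to $m$ already occurs on the finest time grid used in [6].

**Example 1.** Let $\theta=\frac12$, $\omega=-1$, $n=256$ and $\delta=0.55$. We show that, if $\alpha$ and $\|K\|$ are below a positive constant independent of $m$, some $\delta$-accurate solver and right-hand side give $m-1$ steps of complete stagnation.

Here $a_k^2=2/(n\cos^2(\phi_k/2))$ and $\lambda_k=-2\mathrm i\tan(\phi_k/2)$. As $\sigma,\alpha\to0$,
$$\sum_k\frac{A_k\Pi_k^\pm A_k}{z_k^\pm+\sigma}\longrightarrow\mp\mathrm i\ell I_2,\qquad\ell=\frac1{64}\sum_{j=1}^{64}\csc\frac{(2j-1)\pi}{256}.$$
The inequality $\csc x\ge1/x+x/6$ gives
$$\ell\ge\frac4\pi\sum_{j=1}^{64}\frac1{2j-1}+\frac\pi{24}>4.$$

In one scalar problem, take $E(z_k^\pm)=\pm\xi$. Proposition 3.1(i) yields the polynomial identity
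$$\det(\mathcal M_F-\mu I)=(\nu^2-\xi^2)^{n-2}\det\big((\nu^2-\xi^2)N(\nu)\big).$$
The last factor is a polynomial in $(\mu,\xi)$. As $\sigma,\alpha\to0$, it converges locally uniformly to
$$(\nu^2-\xi^2-2\mathrm i\ell\xi\mu)^2.$$
For $|\mu|=1$ and $|\xi|=0.55$,
$$|\nu^2-\xi^2|\le4.3025<4.4<|2\mathrm i\ell\xi\mu|.$$
By Rouché's theorem in $\xi$, any point of the unit circle can be made an eigenvalue once $\sigma$ and $\alpha$ are small enough. Assign the $m$-th roots of unity to the $m$ scalar problems. Lemma 2.4, with equal weights, gives the claim.

## 5 Conclusions

We have determined how far the $O(m)$ outlier count for block $\omega$-circulant preconditioning extends to inexact shifted solves. If only the contraction factor is known, the sharp count in the regime (2) is $(2+o(1))\,m\log\log n/\log(R/\delta)$. GMRES can then stagnate for a comparable number of steps, even though all but $4m$ singular values lie within $\delta$ of $1$. If the inner solver is also holomorphic and contractive on a sector wider than the half-plane, the count is again independent of $n$.

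The solvers that attain the lower bounds are constructed for that purpose, and we do not claim that common solvers behave like them. Two questions remain open here. The first is the constant in the worst-case iteration count, which we have located between $\frac12$ and $2$. The second is whether the Gauss–Seidel V-cycle used in [6] is sectorial uniformly in the mesh. Our verification covers Richardson smoothing with sufficiently many steps.
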